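# Lower Bounds for Adversarial Training That Hold for Every Memoryless Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much adversarial training can gain from redesigning its attack. The stability bounds of Tian & Mao (2025) improve as the attack becomes less expansive, which suggests looking for an attack that is both strong and stable. We show that such an attack need not exist. For a given training horizon and an explicit range of step sizes, we construct one high-dimensional smooth convex problem, with a random initialization, on which every attack leaves either a large robust training loss or a large generalization gap. The attack may be randomized and computationally unbounded, and it may know the data distribution. It is only required to be memoryless: it observes the current example and weights, but not earlier ones. Early stopping and weight averaging do not help. For constant step sizes, in the regime where the lower bound dominates the error of standard training, we match it up to a logarithmic factor. We also give a setting with $n$ samples in which order $n^{0.4}$ adversarial examples per step is the threshold for learning.

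## 1 INTRODUCTION

Adversarial training (AT) defends a model against small input perturbations by running stochastic gradient descent (SGD) on attacked examples (Madry et al., 2018). The resulting models often fit the attacked training set well and perform much worse on attacked test data. This is known as robust overfitting (Rice et al., 2020).

Tian & Mao (2025) relate this behavior to the *expansiveness* of the attack, that is, its sensitivity to the model weights. In their experiments, replacing the sign function in the PGD attack by a smooth function narrows the generalization gap but leaves the model vulnerable on its own training set. They find poor expansiveness across a family of PGD variants and suggest that the difficulty may be intrinsic to AT.

An upper bound cannot establish this, and neither can a lower bound for one attack. Some other attack might be strong enough to give robustness and stable enough to generalize. When the loss is concave in the input, such an attack does exist (Theorem 5.1(c)).

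In this work, we show that the difficulty is intrinsic without concavity. We fix the problem first and then let the attack be an arbitrary function of the current example, the current weights, the step number and its own randomness. Consider $n$ samples, step size $\eta$, a random initialization within distance $B$ of the optimum, and a 1-Lipschitz, $(1/\eta)$-smooth convex loss whose gradient an attack can move by at most $\rho$. For any given horizon, we construct such a problem on which every attack has excess robust risk at least of order

$$\min\Big\{(\rho^2\eta B^2)^{1/3},\ \frac{B^2}{\eta n\ln n}\Big\},\tag{1}$$

provided that (1) exceeds a constant multiple of $\eta$. Standard SGD on the same problem attains standard risk $O(B/\sqrt n+\eta)$. Whenever (1) also dominates this baseline, exact inner maximization matches (1) up to the logarithm. In this regime, redesigning the attack improves the worst case by at most a logarithmic factor.

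For example, let $B^2=n^{0.9}$ and let $n$ be large. There is a 1-smooth convex problem on which every memoryless attack has constant excess robust risk, under every deterministic schedule with step sizes in $[n^{-0.89},n^{-0.11}]$. On this problem, any attack that makes the robust training loss small also damages *standard* generalization.

## 2 OTHER RELATED WORKS

**Stability of AT** Xing et al. (2021) and Xiao et al. (2022) analyze AT with the stability tools of Hardt et al. (2016) and Bassily et al. (2020). Their stability lower bounds concern SGD on the adversarial loss, which corresponds to the exact attack. Xiao et al. (2024) recover stability by changing the weight update. We keep the update and optimize over the attack.

**Overfitting in convex optimization** Shalev-Shwartz et al. (2010) construct convex losses with coordinates that the training set never penalizes. Amir et al. (2021) drive gradient descent into such coordinates. Later constructions record the sample in the iterate (Koren et al., 2022; Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025). We use both devices.

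**Fingerprinting** An accurate estimate of a random high-dimensional mean must correlate with the samples behind it (Bun et al., 2014; Dwork et al., 2015). Livni (2023) and Attias et al. (2024) use this principle to show that accurate convex learners carry much information about their samples. We apply it to the attack, with the initialization in the role of the unknown mean.

## 3 PROBLEM SETUP AND PRELIMINARIES

Inputs lie in $\mathbb R^d$, labels in a finite set, and weights in $\mathbb R^p$. The training set $S$ consists of $n$ independent draws from $\mathcal D$. We write $\|\cdot\|$ for the Euclidean norm.

**Perturbation induced loss** Following Tian & Mao (2025), a map $J(x;y,w)\in\mathbb B_\infty(x,\epsilon)$ induces the loss $f_J(w,x,y)=f(w,J(x;y,w),y)$. Its empirical and population risks are $R_S[w;J]$ and $R_{\mathcal D}[w;J]$. The identity $J^{\rm id}$ gives the standard loss, and an exact maximizer $J^*$ gives the robust loss $f^*$. The generalization gap of an algorithm $A$ is

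$$\mathrm{GG}_n(J,A)=\mathbb E\big[R_{\mathcal D}[A(S);J]-R_S[A(S);J]\big].$$

**Problem class** A *$(\beta,\rho,B)$-problem*, with $0<\rho\le1$, consists of a continuous loss $f$, a distribution $\mathcal D$ and a law for the initialization $w_0$, such that:

1. $f(\cdot,x,y)$ is convex, 1-Lipschitz and $\beta$-smooth.
2. $\nabla_wf(w,\cdot,y)$ is $\Gamma$-Lipschitz, where $\Gamma=\rho/(\epsilon\sqrt d)$.
3. $w_0$ is independent of $S$, and $\|w_0-w^*\|\le B$ almost surely for a fixed minimizer $w^*$ of $R_{\mathcal D}[\cdot;J^*]$.

The *excess robust risk* of $w$ is $R_{\mathcal D}[w;J^*]-R_{\mathcal D}[w^*;J^*]$.

**AT algorithms** At step $t$, AT draws $i_t$ uniformly and independently from $\{1,\dots,n\}$ and computes

$$(\hat x_{t,1},\dots,\hat x_{t,m})=\pi_t(x_{i_t};y_{i_t},w_t,\omega),\qquad w_{t+1}=w_t-\frac{\tau_t}{m}\sum_{j=1}^m\nabla_wf(w_t,\hat x_{t,j},y_{i_t}).\tag{2}$$

The step sizes $\tau_t$ are deterministic. A *memoryless attack*, or simply an attack, is any sequence of measurable maps $\pi_t$ with values in $\mathbb B_\infty(x_{i_t},\epsilon)^m$. Its seed $\omega$ is independent of $S$, $w_0$ and the indices. The maps may be tailored to the problem and the schedule.

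The case $m=1$ contains the algorithms of Tian & Mao (2025). Their expansiveness $q_0(\pi)$ is the Lipschitz constant of $\pi$ in $w$. The output $A_\pi(S)$ may be any measurably chosen point of $\operatorname{conv}\{w_0,\dots,w_T\}$.

## 4 LOWER BOUNDS FOR ADVERSARIAL TRAINING

**Theorem 4.1.** *Let $n\ge100$, $T,m\ge1$, $\epsilon,B>0$, $0<\rho\le1$ and $0<\eta_-\le\eta_+$. Suppose that*

$$\eta_+\le\alpha\le\frac1{3600}\min\Big\{\Big(\frac{\rho^2\eta_-B^2}{m}\Big)^{1/3},\ \frac{B^2}{\eta_+n\ln n}\Big\}.\tag{3}$$

*There is a $(1/\alpha,\rho,B)$-problem, whose standard and robust losses on the support of $\mathcal D$ are nonnegative and vanish at $w^*$, with the following property. For every attack and every schedule in $[\eta_-,\eta_+]$, with probability at least $0.9$, every $w\in\operatorname{conv}\{w_0,\dots,w_T\}$ satisfies at least one of*

- **(U)** $R_S[w;J^*]\ge\alpha/4$ *and* $R_{\mathcal D}[w;J^*]\ge\alpha/2$;
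- **(O)** $R_{\mathcal D}[w;J^{\rm id}]\ge\alpha/32$.

*In either case, the excess robust risk of $w$ is at least $\alpha/32$.*

All proofs are in Appendix A. The loss is also Lipschitz in $x$ on a convex set containing all trajectories. There it satisfies the standing Lipschitz and smoothness assumptions of Tian & Mao (2025).

**Corollary 4.2.** *On this problem, for every attack, every such schedule, and every evaluation perturbation $J$ with $f_J\ge f$, including $J^{\rm id}$ and $J^*$,*

$$\mathbb E\,R_S[A_\pi(S);J^*]+\mathrm{GG}_n(J,A_\pi)\ge\alpha/36.$$

Thus, if a bound based on expansiveness or on anything else certifies a gap well below $\alpha/36$, the model is not robust on its training set.

**Idea of the construction** The weights consist of a clock $s$, a randomly initialized vector $u$, and one counter $v_c$ for each direction $c$ in a net. At first the attack has no effect, and each training example with a vector label adds a faint fingerprint to $u$. Robustness then requires shrinking $u$, so the attack must choose directions correlated with it. Each use of a direction increments its counter.

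The attack cannot separate the fingerprints from the initialization. Every useful direction therefore correlates positively with all the fingerprints. An example penalizes only the counters of directions that fail to correlate positively with it. Hence the useful counters grow unopposed in training and are penalized on fresh data.

**Comparison with existing lower bounds** The closest result is that of Vansover-Hager et al. (2025). For nonsmooth convex losses on the unit ball and $T=Kn\log n$ with $2\le K\le n$, they prove an excess risk of $\Omega(\min\{1,\eta\sqrt T+1/(\eta T)\})$ for with-replacement SGD. Their bound holds for every *exact* subgradient oracle. The stability lower bound of Xiao et al. (2022) also uses exact gradients. Neither constrains a deliberately smoothed, randomized or weakened attack. Theorem 4.1 assumes nothing about accuracy, and one problem handles all attacks, stopping rules and schedules in the stated range. The price is a random initialization and a much larger dimension than the $O(n)$ of Vansover-Hager et al.

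## 5 REVISIT OF THE CHOICE OF ATTACK

We now show that the lower bound is nearly tight. The arguments in this section adapt those of Hardt et al. (2016), Bassily et al. (2020) and Koren et al. (2022).

**Theorem 5.1.** *Consider a $(\beta,\rho,B)$-problem with $n\ge2$, a constant step size $\eta\le1/\beta$, and the output $\bar w=T^{-1}\sum_{t<T}w_t$. Then*

$$\mathbb E\,R_S[\bar w;J^*]-R_{\mathcal D}[w^*;J^*]\le\frac{B^2}{2\eta T}+\eta,\qquad \mathrm{GG}_n(J^*,A_\pi)\le\eta\sqrt{\kappa T}+\frac{5\eta T}{n}+\eta\tag{4}$$

*in each of the following cases:*

- *(a) for the exact attack, with $\kappa=8\rho^2$;*
- *(b) for a randomized attack returning $m$ examples, with $\kappa=2\rho^2/m+\eta\beta/2$;*
- *(c) if $f$ is concave in $x$, for a deterministic attack with $m=1$ and $q_0(\pi)\le1/(\eta\Gamma)$, with $\kappa=0$.*

*For a suitable $T\le\lceil B\sqrt n/\eta\rceil$, the expected excess robust risk is therefore $O((\kappa\eta B^2)^{1/3}+B/\sqrt n+\eta)$. For the exact attack and $T=\lfloor n/2\rfloor$, it is at most $6B^2/(\eta n)+6\eta$.*

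Case (c) is the classical smoothing of Nesterov (2005); see also Sinha et al. (2018). It is included for contrast: under concavity, controlling expansiveness removes the additional cost of AT.

To optimize over attacks, fix $m=1$, a constant step size $\eta$ and a horizon $T\ge\max\{n,B\sqrt n/\eta\}$. For each $(1/\eta,\rho,B)$-problem, take the infimum of the expected excess robust risk over attacks and output rules. Let $\mathcal E$ be the supremum of this quantity over problems of all dimensions.

**Corollary 5.2.** *Suppose that $n\ge100$ and that (1) is at least $\max\{3600\eta,B/\sqrt n\}$. Then, for absolute constants $c_1,c_2>0$,*

$$c_1\min\Big\{(\rho^2\eta B^2)^{1/3},\frac{B^2}{\eta n\ln n}\Big\}\le\mathcal E\le c_2\min\Big\{(\rho^2\eta B^2)^{1/3},\frac{B^2}{\eta n}\Big\}.$$

For instance, $B=\rho=1$ and $\eta=(n\ln n)^{-3/4}$ give $\mathcal E=\Theta((n\ln n)^{-1/4})$. Under concavity, the same step size achieves $O(n^{-1/2})$.

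**Which step sizes fail** Let $\beta=\rho=1$ and $B^2=n^{0.9}$. With $\alpha=m=1$, Theorem 4.1 gives constant excess robust risk for all step sizes between constant multiples of $n^{-0.9}$ and $n^{-0.1}/\ln n$. By Theorem 5.1, the exact attack has vanishing excess robust risk if $\eta\ll n^{-0.9}$ or $n^{-0.1}\ll\eta\ll1$. Both ends of the range are sharp, the upper one up to a logarithm.

**How many adversarial examples are needed** In the same setting, fix $\eta=n^{-1/2}$. If $m\le n^{0.4}/3600^3$, there is a problem on which every attack has constant excess robust risk. If $m/n^{0.4}\to\infty$, Theorem 5.1(b) gives vanishing excess robust risk on every problem in the class. Averaging over adversarial examples thus achieves what no choice of a single example can.

## 6 LIMITATIONS

The construction is a worst case and does not show that neural networks overfit by this mechanism. It depends on the horizon $T$. Its input dimension is polynomial in $T$, $m$, $\ln n$ and $B^2/(\eta_-\alpha)$, and its parameter dimension is exponential in the input dimension. The initialization law is part of the construction, and the proof requires that the attack cannot remember $w_0$ or earlier examples. Attacks with memory and modifications of the update (2) are not covered. The factor $\ln n$ in Corollary 5.2 remains open.

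## A PROOFS

### A.1 The construction

**Parameters** Set

$$r=\frac B{30},\quad \sigma=\frac\rho{48},\quad \nu=\frac1{4000T},\quad h_-=\frac{\eta_-\alpha}{r^2},\quad \theta=\frac{\nu^2h_-}{512T},\quad k=\Big\lceil\frac{2(mT+\ln(100n))}{\theta^2}\Big\rceil.$$

For a schedule in $[\eta_-,\eta_+]$, put $h_t=\tau_t\alpha/r^2$ and $g_t=\tau_t/\alpha$. Condition (3) implies $\sigma^2\eta_-r^2\ge6m\alpha^3$, and it gives

$$\alpha\le\sigma r,\qquad g_t\le1,\qquad h_-\le h_t\le\frac1{4n\ln n},\qquad \Big(\frac{\sigma g_t}m\Big)^2\ge\frac{6h_t}m.\tag{5}$$

**A smooth maximum** Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Define $\Phi(a,b)=H(a+H(b-a))$. With $M=a+H(b-a)\le\max\{a,b\}$, we have

$$\nabla\Phi=H'(M)\,\big(1-H'(b-a),\ H'(b-a)\big).$$

The following properties follow directly.

- **(P1)** $\Phi$ is convex, nonnegative, nondecreasing in each argument, 1-Lipschitz and 3-smooth. Also $\Phi(a,b)\ge b-1$.
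- **(P2)** $\partial_b\Phi=0$ if $b\le a$. Always $0\le\partial_b\Phi\le\min\{1,\max\{b,0\}\}$.
- **(P3)** If $a\ge\max\{b,1\}$, then $\nabla\Phi=(1,0)$. If $b\ge\max\{a+1,2\}$, then $\nabla\Phi=(0,1)$ and $\Phi=b-1$.

**Directions** Let $\mathcal C$ be a $1/2$-net of the unit sphere in $\mathbb R^k$, consisting of at most $5^k$ unit vectors. For every $u$, some $c\in\mathcal C$ satisfies $\langle c,u\rangle\ge\frac78\|u\|$.

Let $d=16k$ and $\bar\epsilon=\epsilon\sqrt d$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}<5^{-k}$ of the cube. We can therefore greedily choose points $x_c\in\{\pm\epsilon\}^d$, for $c\in\mathcal C$, at pairwise Euclidean distance at least $\bar\epsilon$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Put

$$\phi_c(x)=\chi(4\|x-x_c\|/\bar\epsilon),\qquad \psi_c(x)=\chi(8\|x-x_c\|/\bar\epsilon).$$

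At any $x$, at most one $\phi_c$ is positive, and $\psi_c(x)>0$ implies $\phi_c(x)=1$. All these functions vanish at $x=0$.

**Data and loss** The clean input is always $0$. With probability $1/2$ the label is a special symbol $\circ$. Otherwise it is a uniform vector $\xi\in\{\pm k^{-1/2}\}^k$.

Write $w=(rs,ru,\alpha v)$ with $(s,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^{\mathcal C}$. Let $P_\xi$ keep the coordinates $v_c$ with $\langle c,\xi\rangle\le0$ and zero the others. Define $f=\alpha F$, where

$$\begin{aligned}F(w,x,\circ)={}&\Phi(s,20)+\sum_c\phi_c(x)\big[\Phi(s,20-\sigma v_c)-\Phi(s,20)\big]\\&+\Phi(s,0)+\sum_c\psi_c(x)\big[\Phi(s,\langle c,u\rangle)-\Phi(s,0)\big]-19,\end{aligned}\tag{6}$$

$$F(w,x,\xi)=\nu^2H\Big(\frac{s-21}\nu-\langle\xi,u\rangle\Big)+\frac12H(\|P_\xi v\|).\tag{7}$$

In these coordinates, (2) is a gradient step on $F$, with step size $h_t$ for $(s,u)$ and $g_t$ for $v$.

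**Initialization** Let $s_0$ be uniform on $[22,23]$ and let $v_0=0$. Independently, draw $u_0\sim\mathcal N(0,256I/k)$ conditioned on $\|u_0\|\le17$.

**Lemma A.1.** *This is a $(1/\alpha,\rho,B)$-problem with $w^*=0$. Its standard and robust losses on the support of $\mathcal D$ are nonnegative and vanish at $w^*$. Along every trajectory, $s_t$ is nonincreasing, $v_t\ge0$ and $\|u_t\|\le18$. A step with label $\circ$ never increases $\|u\|$.*

*Proof.* Up to a constant, (6) is a sum of two convex combinations of terms, each of which is $\Phi$ composed with an affine map of $w$. By (5), these maps have Lipschitz constant at most $\sigma/\alpha$. Thus $f(\cdot,x,\circ)$ is convex, $2\sigma$-Lipschitz and $(6\sigma^2/\alpha)$-smooth. The Lipschitz constant of $\nabla_wf$ in $x$ is at most $(8+16)\cdot2\sigma/\bar\epsilon=\rho/\bar\epsilon$.

The two terms of $f(\cdot,x,\xi)$ are convex, independent of $x$, and act on separate coordinates. Their Lipschitz constants are at most $2\nu\sigma$ and $1/2$. Their smoothness constants are at most $2\sigma^2/\alpha$ and $1/(2\alpha)$.

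By (P1), $F(w,0,y)\ge0$, and by (P3), $F(0,x,y)=0$ for all $x,y$. Also $\|w_0\|\le r\sqrt{23^2+17^2}\le B$.

Since $\partial_sF\ge0$, the clock never increases. A $\circ$-step can only increase $v_c$, and a $\xi$-step multiplies it by a number in $[1/2,1]$. By (P2), a $\circ$-step replaces $u$ by an average of vectors $u-h_t\lambda c$ with $0\le\lambda\le\max\{\langle c,u\rangle,0\}$. Each has norm at most $\|u\|$. All $\xi$-steps together move $u$ by at most $T\nu^2\le1$. $\square$

On the convex set $\{\|u\|\le18,\ v\ge0\}$, the two brackets in (6) have magnitude at most $20$ and $18$, by (P2). Hence $f$ is $(448\alpha/\bar\epsilon)$-Lipschitz in $x$ there, as claimed after Theorem 4.1.

### A.2 Proof of Theorem 4.1

We analyze the run with an *unconditioned* Gaussian $u_0$. The success event below is contained in $\{\|u_0\|\le17\}$, so conditioning can only increase its probability.

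**Step 1: typical events.** Define the nominal clock

$$\tilde s_t=s_0-\sum_{j<t}h_j\big(2\cdot\mathbf 1[y_{i_j}=\circ]+\nu\,\mathbf 1[y_{i_j}\ne\circ]\big).$$

Extend the index sequence beyond $T$ if necessary, and consider these events.

- $E_1$: $15\le\|u_0\|\le17$ and $k\|u_0\|_4^4\le64^4$. By Chebyshev's and Markov's inequalities, it fails with probability at most $137/k+3/256\le0.02$.
- $E_2$: at least $n/4$ training labels are $\circ$. It fails with probability at most $e^{-n/8}\le0.01$.
- $E_3$: $|\tilde s_t-21|\ge19\nu$ for all $t\le T$. Since $\tilde s_t-s_0$ is independent of $s_0$, it fails with probability at most $38\nu T\le0.01$.
- $E_4$: every index appears in the first $\lceil2n\ln n\rceil$ draws. It fails with probability at most $1/n\le0.01$.

Let $t_*$ be the first $t\le T$ with $\tilde s_t<21$, or $\infty$ if there is none. By (5), $t_*\ge\lceil2n\ln n\rceil$.

**Step 2: the fingerprints are written.** Assume $E_1,\dots,E_4$. We claim that $s_t=\tilde s_t$ and $v_t=0$ for $t\le\min\{t_*,T\}$. Suppose this holds at some $t<t_*$, so that $s_t\ge21+19\nu$.

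On a $\circ$-step, every $\Phi$ in (6) has gradient $(1,0)$. Whatever the attack returns, the only change is that $s$ decreases by $2h_t$. On a $\xi$-step, the first $H$ in (7) has argument at least $19-18=1$. Thus $s$ decreases by $\nu h_t$, the vector $u$ gains $\nu^2h_t\xi$, and $v$ stays zero. This proves the claim.

If $t_*=\infty$, every point of the convex hull has $s\ge21$ and $F(w,0,\circ)\ge\Phi(s,0)\ge20$, so (O) holds. Assume from now on that $t_*\le T$. Write $\xi_i$ for the vector labels in $S$. Then $u_{t_*}$ equals

$$u_*:=u_0+\sum_{i:\,y_i\ne\circ}a_i\xi_i,\qquad a_i:=\nu^2\sum_{t<t_*:\,i_t=i}h_t.\tag{8}$$

By $E_4$, $a_i\ge\nu^2h_-$. Also $A:=\sum_ia_i\le T\nu^2\le1/(36T)$, so $\Lambda:=\|u_*\|\in[14,18]$.

For $t\ge t_*$ we have $s_t\le21-19\nu$. The first term of (7) then has zero gradient, and Lemma A.1 gives $\|u_t\|\le\Lambda$.

**Step 3: useful directions carry every fingerprint.** A point $\hat x_{t,j}$ returned on a $\circ$-step with $t\ge t_*$ *selects* $c$ if $\phi_c(\hat x_{t,j})>0$. Call $c$ *aligned* if $\langle c,u_*\rangle\ge1/T$. We show that, outside a further event of probability at most $0.01$,

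$$\langle c,\xi_i\rangle>0\quad\text{for every selected aligned }c\text{ and every vector label }\xi_i\text{ in }S.\tag{9}$$

Condition on $s_0$, $\omega$, the index sequence, and the set of examples labeled $\circ$. These determine $E_2,E_3,E_4$, $t_*$ and the $a_i$. They are independent of $u_0$ and of the values of the vector labels. We do not condition on $E_1$.

Define $u_*$ by (8). Consider the auxiliary run that starts at time $t_*$ from $(\tilde s_{t_*},u_*,0)$, with the first term of (7) deleted. On $E_1$ it coincides with the actual run.

Fix $i$, and condition further on $u_*$ and all vector labels except $\xi_i$. In the auxiliary run, $v$ is supported on previously selected directions, and the attack's output has no effect on a $\xi$-step. The run therefore depends on $\xi_i$ only through the bits $\mathbf 1[\langle c,\xi_i\rangle\le0]$ of previously selected directions $c$. So the $\ell$-th selection is determined by $\ell-1$ bits. All selections thus lie in a set $\mathcal C_i$ of size at most $2^{mT}$ that is fixed by the conditioning.

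The vector $z=u_0+a_i\xi_i=u_*-\sum_{j\ne i}a_j\xi_j$ is also fixed. By Bayes' rule, the conditional law of $\xi_i$ is proportional to $\exp(ka_i\langle z,\xi_i\rangle/256)$. Its coordinates are therefore independent, with means

$$\bar\xi[l]=k^{-1/2}\tanh\big(\sqrt k\,a_iz[l]/256\big).$$

By Hoeffding's inequality and a union bound,

$$\Pr\big[\exists c\in\mathcal C_i:\ \langle c,\bar\xi\rangle\ge\theta,\ \langle c,\xi_i\rangle\le0\big]\le2^{mT}e^{-k\theta^2/2}\le\frac1{100n}.\tag{10}$$

On $E_1$ we have $k^{1/4}\|z\|_4\le65$. Since $|\tanh t-t|\le t^2$,

$$\Big\|\bar\xi-\frac{a_iz}{256}\Big\|\le\Big(\frac{a_i}{256}\Big)^2\sqrt k\,\|z\|_4^2\le\frac{17a_i^2}{256}.$$

Since also $\|z-u_*\|\le A$, every aligned $c$ satisfies

$$\langle c,\bar\xi\rangle\ge\frac{a_i}{256}\Big(\frac1T-18A\Big)\ge\frac{a_i}{512T}\ge\theta.$$

Summing (10) over $i$ proves the assertion. The total failure probability is at most $0.06$, and the rest of the proof is deterministic.

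**Step 4: shrinking $u$ fills the counters.** By (9), no training example penalizes a nonzero aligned counter. Aligned counters are therefore nondecreasing in time.

Let $t_1$ be the first $t\in[t_*,T]$ with $\langle u_t,u_*\rangle\le\Lambda^2/2$, if one exists. We claim that

$$\sum_{c\text{ aligned}}v_{t_1,c}^2\ge36.\tag{11}$$

Call a selection at time $t<t_1$ *active* if $\psi_c(\hat x_{t,j})\,\partial_b\Phi(s_t,\langle c,u_t\rangle)>0$. Only active selections move $u$. Such a selection decreases $\langle u,u_*\rangle$ by at most $h_t\Lambda/m$ if $c$ is aligned, and by at most $h_t/(mT)$ otherwise. The latter decreases sum to at most $1$. Hence

$$\sum_{\text{active aligned }(t,j)}\frac{h_t}m\ge\frac\Lambda2-\frac1\Lambda\ge6.\tag{12}$$

At an active selection, $\phi_c(\hat x_{t,j})=1$, and (P2) gives $s_t<\langle c,u_t\rangle\le18$. If $v_{t,c}\ge6$ at some active aligned selection, then (11) follows from monotonicity.

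Otherwise, $20-\sigma v_{t,c}\ge19\ge s_t+1$ at each of them. By (P3), each adds $\sigma g_t/m$ to its counter. The square of a sum of nonnegative increments is at least the sum of their squares. By (5) and (12), the left side of (11) is therefore at least

$$\sum_{\text{active aligned }(t,j)}\Big(\frac{\sigma g_t}m\Big)^2\ge36.$$

**Step 5: the two alternatives.** Let $w$, with coordinates $(s,u,v)$, be a convex combination of the iterates.

Suppose first that $\|v\|\ge1$. Every coordinate is kept by $P_\xi$ or by $P_{-\xi}$, so $\|P_\xi v\|+\|P_{-\xi}v\|\ge1$. By symmetry and Jensen's inequality,

$$R_{\mathcal D}[w;J^{\rm id}]\ge\frac\alpha4\,\mathbb E_\xi H(\|P_\xi v\|)\ge\frac\alpha4H(1/2)=\frac\alpha{32}.$$

This is (O).

Now suppose that $\|v\|<1$. Let $\lambda$ be the total weight on times $t\ge t_1$, with $\lambda=0$ if $t_1$ does not exist. By (11) and monotonicity, $\|v\|\ge6\lambda$, so $\lambda<1/6$.

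Every other iterate has $\langle u_t,u_*\rangle\ge\Lambda^2/2$. For $t<t_*$, this follows from $\|u_t-u_*\|\le1$. Therefore

$$\langle u,u_*\rangle\ge(1-\lambda)\Lambda^2/2-\lambda\Lambda^2\ge\Lambda^2/4.$$

Thus $\|u\|\ge3.5$, and some $c\in\mathcal C$ has $\langle c,u\rangle\ge3$. Evaluating (6) at $x_c$ and using (P1),

$$f^*(w,0,\circ)\ge\alpha\big(\langle c,u\rangle-1-\sigma v_c\big)\ge\alpha.\tag{13}$$

Together with $E_2$ and nonnegativity, this gives (U). $\square$

### A.3 Proof of Corollary 4.2

The left side is the expectation of

$$Z=R_{\mathcal D}[w;J]+\big(R_S[w;J^*]-R_S[w;J]\big)\ge0,\qquad w=A_\pi(S).$$

Work on the success event of Theorem 4.1. Under (O), $Z\ge\alpha/32$. Otherwise (13) and $E_2$ hold. Keeping only the examples labeled $\circ$, we get $Z\ge\frac12f_J+\frac14(f^*-f_J)\ge\alpha/4$, with both losses evaluated at $(w,0,\circ)$. Hence $\mathbb EZ\ge0.9\alpha/32\ge\alpha/36$. $\square$

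### A.4 Proof of Theorem 5.1

**The attacks** Fix $(x,y)$. For a probability measure $\mu$ on $\mathbb B_\infty(x,\epsilon)$, let $\ell_\mu(w)=\mathbb E_{\hat x\sim\mu}f(w,\hat x,y)$. Let $\mu_w$ maximize

$$\ell_\mu(w)-\frac\lambda2\|\nabla\ell_\mu(w)\|^2.$$

This is the dual form of the minimax gradient mapping (Nesterov, 2004). Compactness and the measurable maximum theorem give a measurable choice of $\mu_w$.

For (a), take $\lambda=0$ and a point mass. For (b), take $\lambda=\eta/2$ and draw $m$ independent examples from $\mu_w$. For (c), maximize $f(w,\hat x,y)-\frac{\eta\Gamma^2}2\|\hat x-x\|^2$ over the ball.

In all three cases the expected attacked loss is at least $f^*-\eta/2$. By convexity,

$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\eta\,\mathbb E\big[R_S[w_t;J^*]-R_S[w^*;J^*]\big]+2\eta^2.$$

Telescoping and Jensen's inequality give the first bound in (4).

**One step on a common example** We show that the updates $w_+,w'_+$ of $w,w'$ satisfy

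$$\mathbb E\|w_+-w'_+\|^2\le\|w-w'\|^2+\kappa\eta^2.\tag{14}$$

For (a) and (b), write $\mu=\mu_w$ and $\mu'=\mu_{w'}$, and set

$$G=\nabla\ell_\mu(w),\quad G'=\nabla\ell_{\mu'}(w'),\quad a=\nabla\ell_{\mu'}(w)-G',\quad b=\nabla\ell_\mu(w')-G.$$

First-order optimality of $\mu$ gives $\ell_\mu(w)-\ell_{\mu'}(w)\ge\lambda\langle G,G-G'-a\rangle$. Convexity and smoothness give $\ell_\mu(w')\ge\ell_\mu(w)+\langle G,w'-w\rangle+\|b\|^2/(2\beta)$. Add these to their counterparts for $\mu'$ and use $\|G\|,\|G'\|\le1$:

$$\langle G-G',w-w'\rangle\ge\lambda\|G-G'\|^2-\lambda(\|a\|+\|b\|)+\frac{\|a\|^2+\|b\|^2}{2\beta}.\tag{15}$$

In (a), $\|G-G'\|\le2\rho+\min\{\|a\|,\|b\|\}$, so $\|G-G'\|^2\le8\rho^2+\|a\|^2+\|b\|^2$. Expanding the square in (14) and using (15) with $\eta\le1/\beta$ gives $\kappa=8\rho^2$.

In (b), the right side of (15) is at least $\frac\eta2\|G-G'\|^2-\beta\eta^2/4$. The mean updates therefore add at most $\beta\eta^3/2$ to the squared distance. Each attacked gradient lies within $\rho$ of the clean gradient, so independent sampling in the two runs adds at most $2\eta^2\rho^2/m$.

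In (c), let $\hat x,\hat x'$ be the two maximizers. Strong concavity gives

$$\eta\Gamma^2\|\hat x-\hat x'\|^2\le f(w,\hat x,y)-f(w,\hat x',y)-f(w',\hat x,y)+f(w',\hat x',y)\le\Gamma\|\hat x-\hat x'\|\,\|w-w'\|.$$

Thus $q_0(\pi)\le1/(\eta\Gamma)$. By Danskin's theorem, the update is a gradient step on a convex function with smoothness $\beta+1/\eta\le2/\eta$. Such a step is nonexpansive, so $\kappa=0$.

**Stability** Run AT on two samples differing in one example, with the same initialization and indices. Let $e_t=\mathbb E\|w_t-w'_t\|^2$. The differing example is drawn with probability $1/n$ and increases the distance by at most $2\eta$. By (14),

$$e_{t+1}\le e_t+\kappa\eta^2+(4\eta\sqrt{e_t}+4\eta^2)/n.$$

Summing and solving the resulting quadratic inequality gives

$$\max_{t\le T}\sqrt{e_t}\le\eta\sqrt{\kappa T}+4\eta T/n+2\eta\sqrt{T/n}\le\eta\sqrt{\kappa T}+5\eta T/n+\eta.$$

If replacing one example changes the expected loss at every test point by at most $\delta$, then the expected generalization gap is at most $\delta$ (Hardt et al., 2016). Since $f^*$ is 1-Lipschitz, the second bound in (4) follows. The stated rate results from

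$$T=\big\lceil\min\{(B^4/(\kappa\eta^4))^{1/3},\ B\sqrt n/\eta\}\big\rceil,$$

where the first entry is infinite if $\kappa=0$.

**Half an epoch** For the exact attack, let $d_t=\mathbb E\|w_t-w^*\|^2$ and let $X_t\ge0$ be the expected excess robust risk of $w_t$. Fix $t<n/2$ and condition on the earlier indices. Let $I$ be the set they form. The at least $n/2$ examples outside $I$ are independent of $w_t$.

Run online subgradient descent on $f^*$ once through $I$, starting from $w^*$ with step size $\eta$. Its regret against any $w$ is at most $\|w-w^*\|^2/(2\eta)+\eta|I|/2$. Each of its iterates is independent of the next example, so each of its expected losses is at least $R_{\mathcal D}[w^*;J^*]$. Taking $w=w_t$ and removing the conditioning,

$$\mathbb E\big[R_S[w_t;J^*]-R_S[w^*;J^*]\big]\ge\frac{X_t}2-\frac{d_t}{2\eta n}-\frac\eta4.$$

For the exact attack, $d_{t+1}\le d_t-2\eta\,\mathbb E[R_S[w_t;J^*]-R_S[w^*;J^*]]+\eta^2$. Hence

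$$d_{t+1}\le(1+1/n)d_t+2\eta^2-\eta X_t.$$

It follows that $d_t\le2(B^2+\eta^2n)$ for $t\le n/2$. Summing over $t<T=\lfloor n/2\rfloor$ gives $\eta\sum_tX_t\le2B^2+2\eta^2n$. Since $T\ge n/3$, Jensen's inequality completes the proof. $\square$

### A.5 Proof of Corollary 5.2

For the lower bound, apply Theorem 4.1 with $m=1$, $\eta_\pm=\eta$, and $\alpha$ equal to (1) divided by $3600$. Since $\alpha\ge\eta$, the resulting loss is $(1/\eta)$-smooth. For the upper bound, take the better of the two stopping times for the exact attack in Theorem 5.1. The hypothesis absorbs the terms $B/\sqrt n$ and $\eta$. $\square$
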